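\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathrm{E}}
\def\tr{\mathrm{tr}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cD{\mathcal{D}}
\def\cR{\mathcal{R}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\title{Exact limits of high-dimensional covariance selection\\
and the value of joint information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sparse covariance matrices are usually selected by thresholding each sample
covariance on its own. We determine what can be achieved when the covariances are
used jointly. For Gaussian data with an Erd\H{o}s--R\'enyi covariance graph of
polynomially growing degree, we find the sharp sample size for selection
consistency over all procedures. Thresholding does not attain it, and needs up to
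four times as many observations. When the nonzero covariances follow a bounded
symmetric unimodal law, so that some are too small to be found, we obtain the
exact limits of the best sensitivity, the Bayes risk and the mutual information.
They are determined by one scalar equation. Each limit on selection and
estimation is attained, to any prescribed accuracy, by a polynomial-time procedure
that uses the covariances already found to reduce the noise in the others. The
posterior mean is asymptotically the true matrix with all entries below an
explicit cutoff set to zero.
\end{abstract}

\section{Introduction}

Deciding which pairs among many variables are correlated is a basic task of
multivariate analysis. It underlies co-expression networks in genomics and many
sparse models for financial and environmental data. Observations are often scarce
in these fields, so it matters whether the standard methods extract everything
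the sample says about the pattern of zeros.

Let $X^{(1)},\dots,X^{(n)}$ be independent $N_p(0,\Theta)$ vectors, with
$\Theta=(\theta_{jk})$ sparse and $p$ much larger than $n$. Write
$S=n^{-1}\sum_iX^{(i)}X^{(i)\top}$ for the sample covariance. The goal is to
estimate $\Theta$ and the set $\cE$ of pairs $j<k$ with $\theta_{jk}\ne0$.

The standard method is thresholding \cite{BL,EK}. In its adaptive form \cite{CL},
a pair is selected when $|S_{jk}|$ is large relative to its standard error.
Thresholding attains minimax rates \cite{CZ}, and Cai and Liu \cite{CL} identify
the best threshold for support recovery. These results do not say whether another
kind of procedure can find covariances that thresholding misses. Penalized
likelihood \cite{BT,LF} uses all covariances together, but the guarantees of Lam
and Fan \cite{LF} for covariance matrices require $p<n$.

Casa, Ferrari and Huang \cite{CFH} proposed a truncated pairwise likelihood and
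interpreted it as thresholding with standard errors adjusted for the covariances
already selected. They suggested that such joint information could improve on
adaptive thresholding. Their theory covers $o(n)$ nonzero covariances bounded away
from zero, a case in which thresholding also succeeds. Their simulations show
where the difficulty lies: for Erd\H{o}s--R\'enyi graphs with many small
covariances and $p=150$, the sensitivity was between $0.11$ and $0.22$. This
leaves open whether joint information helps, by how much, and how much of the low
sensitivity is unavoidable.

We answer these questions for Erd\H{o}s--R\'enyi covariance graphs. Suppose that
the mean degree is $d=p^\alpha$ and that the nonzero covariances are independent
copies of $w/\sqrt d$, where $w$ is symmetric with variance $\sigma^2<1/4$. If
the smallest possible value of $|w|$ is $w_0>0$, the sharp threshold for selection
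consistency is
\begin{equation}\label{eq:nstar}
n^*=\left(\frac{1+\sqrt{1-4\sigma^2}}{2}\right)^{2}
\frac{(2+\sqrt{2+2\alpha})^2}{w_0^2}\;d\log p .
\end{equation}
For thresholding, the first factor is replaced by one. Between these two sample
sizes, $\cE$ can be recovered with probability tending to one, while thresholding
fails with probability tending to one. If instead $w$ is unimodal, we identify
exactly which covariances can be found at each sample size of order $d\log p$.
Both results hold against all procedures, whatever their computational cost.

Sharp selection thresholds are known for independent normal means \cite{BNST},
sparse regression \cite{NT,RXZ}, and graphs with conditionally independent edge
observations \cite{ABH,HL}. Here the signal $\Theta-I$ has rank of order $p$ and
also determines the dependence of the noise. To our knowledge, no sharp limit over
all procedures was previously known in this setting.

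We use several existing ideas. The basic step of our procedure is a version of
Anderson's scoring step \cite{And}, with sample splitting as in \cite{Sch}. Hall
and Jin \cite{HJ} showed that multiplication by a known precision matrix
strengthens sparse signals. Decoding strong signals to uncover weaker ones is the
principle behind the codes of Joseph and Barron \cite{JB}, and refining a rough
estimate to obtain exact recovery appears in \cite{ABH,NT}. Our lower bound for
partial recovery adapts the area argument of coding theory \cite{MMU}, which was
used for sparse principal components in \cite{DM}.

Section \ref{sec:method} describes the model and the procedure, and Section
\ref{sec:prop} states the results. Section \ref{sec:num} evaluates the limits in
an example, and Section \ref{sec:concl} discusses what remains open. All proofs
are in the Appendix.

\section{Covariance selection by joint thresholding}\label{sec:method}

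\subsection{A random sparse covariance model}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the
Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Let $A$ be
symmetric with zero diagonal and independent entries
\[
A_{jk}=\xi_{jk}w_{jk}/\sqrt d,\qquad j<k .
\]
Here $\xi_{jk}$ is Bernoulli with mean $d/p$, and $w_{jk}$ is an independent copy
of a symmetric variable $w$ with $\E w^2=\sigma^2<1/4$. The norm of $A$ tends to
$2\sigma$, so $I+A$ is not a covariance matrix when $\sigma^2>1/4$.

Fix $c_0\in(0,1-2\sigma)$. Set $\Theta=I+A$ if $\|A\|\le1-c_0$, and $\Theta=I$
otherwise. The second case has probability smaller than any power of $1/p$.
Probabilities and expectations refer to both $A$ and the data.

For $t\in[0,\infty]$, let $\cE_t=\{jk:j<k,\ |A_{jk}|>t/\sqrt d\}$ and
$\cE=\cE_0$. Let $\Theta_t$ be $I+A$ with the off-diagonal entries outside
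$\cE_t$ set to zero, and let $\Omega_t=\Theta_t^{-1}$. Define
\[
m(t)=\Pr(|w|>t),\qquad v(t)=\E\,w^2\one\{|w|>t\},\qquad
g_t=\frac{2}{1+\sqrt{1-4v(t)}}\in[1,2).
\]
Note that $g_t=1+v(t)g_t^2$. The sensitivity of a selector $\hat\cE$ is
$\mathrm{SN}=|\hat\cE\cap\cE|/|\cE|$. Throughout, $L=\log(p/d)$.

\subsection{The procedure}\label{sec:proc}

Split the sample into $K$ folds of equal size, with sample covariances
$S_1,\dots,S_K$. Let $F$ be a set of folds containing $n_F$ observations in all.
Suppose that for each $i\in F$ we have a pilot estimate $\tilde\Theta_i$ computed
without fold $i$. Put
\begin{equation}\label{eq:T}
\tilde g_i=\frac{\tr\,\tilde\Theta_i^{-1}}{p},\qquad
Q_i=\frac{\tilde\Theta_i^{-1}}{\tilde g_i},\qquad
T=\frac1{|F|}\sum_{i\in F}
\big\{\tilde\Theta_i+Q_i(S_i-\tilde\Theta_i)Q_i\big\},
\end{equation}
and let $\tilde g$ be the average of the $\tilde g_i$. Given $\eps>0$, one step of
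\emph{joint thresholding} has two parts.
\begin{enumerate}
\item Call $jk$ a candidate if $|T_{jk}|>\tilde g^{-1}\sqrt{2(1+\eps)L/n_F}$. Go
through the candidates in any order. Select each one unless one of its two
variables already belongs to at least $2d$ selected pairs.
\item Form the symmetric matrix with unit diagonal, entries $T_{jk}$ on the
selected pairs and zeros elsewhere. Clip its eigenvalues to $[c_0,2]$.
\end{enumerate}
Set $\hat\Theta^{[0]}(F)=I$. Let $\hat\Theta^{[h]}(F)$ be the result of one step
with pilots $\hat\Theta^{[h-1]}(F\setminus\{i\})$. For a depth $r<K$, the output
is $\hat\Theta=\hat\Theta^{[r]}(\{1,\dots,K\})$, together with the set $\hat\cE$
selected in the last step. The procedure uses $d$ and $c_0$ but not the law of
$w$. For fixed $r$ and $K$, it costs $O(p^3+np^2)$ operations.

\subsection{Comparison with marginal thresholding}

The first step has $T=S$ on the folds used, so it is ordinary thresholding. If
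$n\approx\gamma dL$, it finds the pairs with $|w_{jk}|>\sqrt{2/\gamma}$.

Now suppose that the pilots are close to $\Theta_s$. We show in the Appendix that
$T_{jk}$ is still centered near $\theta_{jk}$, while its standard error falls from
$1/\sqrt n$ to $1/(g_s\sqrt n)$. The next step therefore reaches the cutoff
$\sqrt{2/\gamma}/g_s$. Repeating the step leads to the solution $t=t(\gamma)$ of
\begin{equation}\label{eq:fp}
t\,g_t=\sqrt{2/\gamma}.
\end{equation}

\section{Properties}\label{sec:prop}

Limits are taken as $p\to\infty$, under the following conditions.
\begin{enumerate}
\item[\bf C1] $d=p^\alpha$ for some $\alpha\in(0,1)$, and
$n/(dL)\to\gamma\in(0,\infty)$.
\item[\bf C2] The law of $w$ is fixed, bounded and symmetric, with $\Pr(w=0)=0$
and $\sigma^2<1/4$.
\item[\bf C3] The law of $w$ has no atoms, and $t\mapsto tg_t$ is strictly
increasing.
\end{enumerate}

Under C3, equation \eqref{eq:fp} has a unique solution, which is continuous and
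decreasing in $\gamma$. Condition C3 holds for every unimodal law satisfying C2.
To see this, let $|w|$ have a nonincreasing density $h$, and put
$\rho=\sqrt{1-4v(t)}$. Then $t^3h(t)\le3\{\sigma^2-v(t)\}\le3\rho^2/4$. Hence,
almost everywhere,
\[
t\,\frac{d}{dt}\log(tg_t)=1-\frac{t^3h(t)g_t}{\rho}
\ge1-\frac{3\rho}{2(1+\rho)}\ge\frac14 .
\]

The first theorem says which covariances joint thresholding finds.

\begin{theorem}[Performance of joint thresholding]\label{thm:alg}
Assume C1--C3 and let $\delta>0$. There are constants $r,K,\eps$ and a number $t$
with $|t-t(\gamma)|<\delta$ such that
\[
|\hat\cE\,\triangle\,\cE_t|=o_p(pd),\qquad \|\hat\Theta-\Theta_t\|_F^2=o_p(p).
\]
In particular, the false discovery proportion tends to $0$ and
$\mathrm{SN}\to m(t)$, both in probability.
\end{theorem}

The next theorem shows that nothing more can be found. Call a selector
\emph{pairwise} if its decision on $jk$ depends only on the observations of $X_j$
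and $X_k$. Adaptive thresholding at a nonrandom level is an example.

\begin{theorem}[Limits for all procedures]\label{thm:limit}
Assume C1--C3, and let $\bar\Theta$ be the posterior mean of $\Theta$.
\begin{itemize}
\item[(i)] (Estimation) $\E\|\bar\Theta-\Theta_{t(\gamma)}\|_F^2=o(p)$.
Consequently, with the infimum taken over all estimators,
\[
\inf_{\check\Theta}\ p^{-1}\E\|\check\Theta-\Theta\|_F^2\to\sigma^2-v(t(\gamma)).
\]
\item[(ii)] (Selection) Every selector with $\E|\hat\cE|=O(pd)$ has
$\limsup\E\,\mathrm{SN}\le m(t(\gamma))$. If it is also pairwise, then
$\limsup\E\,\mathrm{SN}\le m(\sqrt{2/\gamma})$.
\item[(iii)] (Information) The mutual information $\mathcal I_n$ between $A$ and
the sample satisfies
\[
\frac{\mathcal I_n}{pdL/2}\to\E\min\big\{1,\ \gamma w^2g_{|w|}^2/2\big\}.
\]
\end{itemize}
\end{theorem}

The size restriction in (ii) allows any fixed number of false selections per true
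edge. Thus tolerating a large false discovery rate does not raise the limiting
sensitivity. By \eqref{eq:fp}, the optimal sample size for reaching the cutoff $t$
is $2dL/(tg_t)^2$, whereas pairwise selectors need $2dL/t^2$.

We turn to selection consistency. Condition C3 is not needed here, so the result
includes nonzero covariances of equal magnitude. Let $w_0$ be the smallest point
in the support of $|w|$, and set
\[
z_0=1+\sqrt{(1+\alpha)/2},\qquad
\gamma^*=\frac{4z_0^2}{(1-\alpha)\,g_0^2\,w_0^2}.
\]
Then $\gamma^*dL$ is the sample size $n^*$ in \eqref{eq:nstar}.

\begin{theorem}[Sharp threshold for selection consistency]\label{thm:exact}
Assume C1, C2 and $w_0>0$.
\begin{itemize}
\item[(i)] If $\gamma>\gamma^*$, a polynomial-time selector has
$\Pr(\hat\cE=\cE)\to1$.
\item[(ii)] If $\gamma<\gamma^*$, every selector has $\Pr(\hat\cE=\cE)\to0$.
\item[(iii)] Consider the rules $\hat\cE=\{jk:|S_{jk}|/\mathrm{SE}_{jk}>\psi\}$,
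where $\sqrt n\,\mathrm{SE}_{jk}\to1$ in probability, uniformly in $jk$. If
$\gamma>g_0^2\gamma^*$, some choice of $\psi$ is selection consistent. If
$\gamma<g_0^2\gamma^*$, then with probability tending to one no value of $\psi$
gives $\hat\cE=\cE$.
\end{itemize}
\end{theorem}

Part (iii) covers both universal and adaptive thresholding. The selector in (i)
computes \eqref{eq:T} once, from smoothly thresholded pilots. To define it, take
$K$ with $1-1/K\ge g_0^2/4$, let $n'=n(1-1/K)$, and choose constants with
\begin{equation}\label{eq:kappa}
\max\{1,\sqrt{2-2\alpha}\}<\kappa_1<\kappa_2<z_0-\sqrt{(2\alpha-1)_+}.
\end{equation}
This is possible because $z_0>\sqrt2$ and $(1+\alpha)/2>2\alpha-1$. Put
$\tau_i=\kappa_i\sqrt{\log p/n'}$. Let $\varphi$ be an odd $C^1$ function with
$0\le\varphi(x)/x\le1$ and derivative bounded uniformly in $p$, such that
\[
\varphi(x)=0\ \text{ for }|x|\le\tau_1,\qquad
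\varphi(x)=x\ \text{ for }|x|\ge\tau_2 .
\]
The pilot $\tilde\Theta_i$ has unit diagonal. Its other entries are obtained by
applying $\varphi$ to the sample covariances computed without fold $i$. We use all
$K$ folds in \eqref{eq:T} and, for a small $\eps>0$, select
\begin{equation}\label{eq:exactrule}
\hat\cE=\big\{jk:|T_{jk}|>(2+\eps)\,\tilde g^{-1}\sqrt{\log p/n}\big\}.
\end{equation}

\section{Numerical example}\label{sec:num}

The table gives the limiting ratio of the sample size needed by thresholding to
the optimal sample size. The entries are evaluations of the formulas above, not
simulations. The two sensitivity rows take $w$ uniform on a symmetric interval,
for which sensitivity $s$ corresponds to $v=\sigma^2\{1-(1-s)^3\}$. The last row
holds for any law with $w_0>0$, and it tends to $4$ as $\sigma\to1/2$.

\begin{center}
\begin{tabular}{lcccc}
\hline
$\sigma$ & 0.30 & 0.40 & 0.45 & 0.49\\
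Condition number of $\Theta$ & 4 & 9 & 19 & 99\\
\hline
Sensitivity $0.5$ & 1.20 & 1.45 & 1.69 & 2.04\\
Sensitivity $0.9$ & 1.23 & 1.56 & 1.94 & 2.77\\
Selection consistency & 1.23 & 1.56 & 1.94 & 2.78\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and final remarks}\label{sec:concl}

Joint information does improve covariance selection, as suggested in \cite{CFH},
and in this model its value can be computed exactly. The detectable covariances
divide the standard error of the others by $g_t$, which is the limiting diagonal
entry of the inverse of the detectable part of $\Theta$. No procedure gains more.

The results concern Gaussian data and a homogeneous random graph. They are
asymptotic, and some error terms decay only like a power of $1/\log p$, so we make
no claim about small samples. Theorem \ref{thm:limit} needs C3. Without it,
\eqref{eq:fp} may have several solutions, and we have not determined the limit for
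partial recovery. In particular, we do not know whether exhaustive search can then
outperform polynomial-time methods. Theorem \ref{thm:exact} shows that there is no
such gap for selection consistency.

\appendix
\section*{Appendix: Proofs}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has
probability $O(p^{-C})$ for every $C$, uniformly in any indices. We write
$x\prec y$, or $x=O_\prec(y)$, if $|x|\le p^{\eta}y$ w.o.p.\ for every $\eta>0$.
The constants $c,C>0$ do not depend on $p$. The symbol $\circ$ denotes the
entrywise product.

By C1, $\sqrt{\log p/n}\asymp d^{-1/2}$ and $d\ll n\ll p$. All degrees in $\cE$
are at most $3d/2$ w.o.p. Besides the inequalities of Hoeffding, Bernstein and
Slepian, we use the following results.
\begin{itemize}
\item[(F1)] \cite{EKYY} Let $H$ be symmetric with independent centered entries of
variance $1/p$, bounded by $C/\sqrt d$. Then $\|H\|\le2+o(1)$ w.o.p. For bounded
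$z$ with $\mathrm{Im}\,z\ge p^{-1/2}$, we have
$\|(H-z)^{-1}-m_{\rm sc}(z)I\|_{\max}\prec d^{-1/2}+p^{-1/4}$. Here $m_{\rm sc}$
is the Stieltjes transform of the semicircle law $\mu_{\rm sc}$ on $[-2,2]$.
\item[(F2)] \cite{BvH} Let a $p\times p$ matrix, symmetric or not, have
independent entries, with at most $Cd$ in each row and column not identically
zero. If the entries are centered Gaussian with variance at most $b^2$, or
symmetric and bounded by $b$, the expected norm is $O(b\sqrt d)$.
\item[(F3)] \cite{Pis} If $X,X'$ are independent copies of a centered Gaussian
vector and $\Psi$ is a $C^1$ map into a normed space, with integrable values, then
$\E\|\Psi(X)-\E\Psi(X)\|\le\frac\pi2\E\|D\Psi(X)[X']\|$.
\item[(F4)] \cite{CCK} Consider $n$ i.i.d.\ centered vectors of dimension
polynomial in $n$, with uniformly subexponential coordinates whose variances are
bounded below. The maximal coordinate of their normalized sum is within $o(1)$, in
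Kolmogorov distance, of that of a Gaussian vector with the same covariance.
\item[(F5)] (Chevet's inequality and Gaussian concentration) If $Y$ has $n$
independent $N(0,\Gamma)$ columns, then
$\|Y\|\le(\tr\,\Gamma)^{1/2}+\|\Gamma\|^{1/2}(\sqrt n+x)$ with probability at
least $1-e^{-x^2/2}$.
\end{itemize}

The first lemma controls the bias of $T$ entry by entry.

\begin{lemma}\label{lem:cavity}
Let $B$ and $D$ be random symmetric matrices with zero diagonal. For each $k$,
suppose that their entries outside row and column $k$ are measurable with respect
to a $\sigma$-field $\cF_k$. Suppose also that every $\cF_k$-measurable $u$ with
$\|u\|\le1$ satisfies
\begin{equation}\label{eq:lin}
|u^\top Be_k|+|u^\top De_k|\prec d^{-1/2}(\|u\|_\infty+p^{-c}).
\end{equation}
Put $\Gamma=(I+B)^{-1}$ and $M=\Gamma D\Gamma$. On the event
$\{\|B\|\le1-c,\ \|D\|\le2\}$, we have for $j\ne k$
\[
M_{jk}=\Gamma_{jj}\Gamma_{kk}D_{jk}-(\Gamma_{kk}M_{jj}+\Gamma_{jj}M_{kk})B_{jk}
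+O_\prec(d^{-1}+d^{-1/2}p^{-c}).
\]
\end{lemma}

\begin{proof}
Let $H$ be the inverse of $I+B$ with row and column $k$ deleted, padded with
zeros. Both $H$ and $HDH$ are $\cF_k$-measurable, and their norms are bounded on
the stated event. Block inversion gives, for $j\ne k$,
\[
\Gamma e_k=\Gamma_{kk}(e_k-HBe_k),\qquad \Gamma e_j=He_j+r_j\Gamma e_k,\qquad
r_j=\Gamma_{jk}/\Gamma_{kk}=-(HB)_{jk}.
\]
Therefore
\begin{equation}\label{eq:M}
M_{jk}=\Gamma_{kk}\{(HD)_{jk}-(HDHB)_{jk}\}-(HB)_{jk}M_{kk}.
\end{equation}

First apply \eqref{eq:lin} to $e_j$ and to the rows of $H$ and $HDH$. This shows
that all off-diagonal entries of $B$, $D$, $\Gamma$ and $M$ are
$O_\prec(d^{-1/2})$. Since $He_j=\Gamma e_j-r_j\Gamma e_k$, the entries of $H$ and
$HDH$ outside row and column $k$ then equal those of $\Gamma$ and $M$ up to
$O_\prec(d^{-1})$.

Now apply \eqref{eq:lin} to the $j$th rows of $H$ and $HDH$ with the diagonal
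entry removed. These vectors have entries $O_\prec(d^{-1/2})$. Up to the error in
the statement, we obtain
\[
(HD)_{jk}=\Gamma_{jj}D_{jk},\qquad (HB)_{jk}=\Gamma_{jj}B_{jk},\qquad
(HDHB)_{jk}=M_{jj}B_{jk}.
\]
Substituting in \eqref{eq:M} completes the proof.
\end{proof}

Let $\cD(\Theta,\Theta')$ be the Kullback--Leibler divergence of $N(0,\Theta)$
from $N(0,\Theta')$, and put $f(v)=-\int\log(1+\sqrt v\,x)\,d\mu_{\rm sc}(x)$.
Since $\int(1+\sqrt{v(t)}\,x)^{-1}d\mu_{\rm sc}(x)=g_t$, differentiation gives
\begin{equation}\label{eq:fprime}
f'(v(t))=\frac{g_t-1}{2v(t)}=\frac{g_t^2}{2}.
\end{equation}

\begin{lemma}\label{lem:rmt}
Assume C1 and C2. Fix $s\in[0,\infty]$ and let $D=\Theta_0-\Theta_s$. Then (i) and
(ii) hold w.o.p., and (iii) holds in probability.
\begin{itemize}
\item[(i)] $\|\Theta_s-I\|\le2\sigma+o(1)$. Both $\Omega_s$ and
$\Omega_s\Theta\Omega_s$ equal $g_sI+o(1)$ in $\|\cdot\|_{\max}$.
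\item[(ii)] The off-diagonal entries of $g_s^{-2}\Omega_sD\Omega_s-D$ are
uniformly $o(d^{-1/2})$.
\item[(iii)] $2\cD(\Theta,\Theta_s)/p\to f(\sigma^2)-f(v(s))$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B=\Theta_s-I$. Each of $B$ and $D$ is either zero or a multiple of a matrix
as in (F1), apart from a diagonal of norm $O(d^{-1/2})$. This bounds both norms by
$2\sigma+o(1)$, so $\Theta=\Theta_0$ w.o.p. If $v(s)>0$, the point $-v(s)^{-1/2}$
is separated from the spectrum of $B/\sqrt{v(s)}$. The resolvent estimate in (F1)
therefore extends to this point, and gives $\|\Omega_s-g_sI\|_{\max}=o(1)$.

Given $B$ and the magnitudes of the entries of $D$, the signs of those entries are
independent and uniform. Hoeffding's inequality yields
\[
\|\Omega_sD\Omega_s\|_{\max}\prec d^{-1/2},\qquad \tr(\Omega_sD)\prec(p/d)^{1/2}.
\]
The first bound completes (i), because
$\Omega_s\Theta\Omega_s=\Omega_s+\Omega_sD\Omega_s$. The second bound and the
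semicircle law give (iii), because
$2\cD(\Theta,\Theta_s)=\tr(\Omega_sD)-\log\det\Theta+\log\det\Theta_s$.

For (ii), let $\cF_k$ be generated by the entries of $A$ outside row and column
$k$. By Bernstein's inequality, the left side of \eqref{eq:lin} is
$O_\prec(d^{-1/2}\|u\|_\infty+p^{-1/2})$. Lemma \ref{lem:cavity} applies with
$\Gamma_{jj}=g_s+o(1)$, $M_{jj}=o(1)$ and $|B_{jk}|+|D_{jk}|\le Cd^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $n\asymp d\log p$ and suppose that $\|\Gamma-bI\|_{\max}\to0$ for a constant
$b>0$. Let $\Gamma+R$ be the sample covariance of $n$ independent $N_p(0,\Gamma)$
vectors. Fix $a>0$ and put $x=b\sqrt{2a\log p/n}$. Then
$\Pr(|R_{jk}|>x)\le p^{-a+o(1)}$ uniformly in $j\ne k$. Over any nonrandom set of
$p^{a+o(1)}$ pairs $j<k$, the maxima of $R_{jk}$ and of $-R_{jk}$ are both
$\{1+o_p(1)\}x$.
\end{lemma}

\begin{proof}
The summands of $R_{jk}$ are uniformly subexponential with variance $b^2+o(1)$,
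and $\log p=o(n)$. Bernstein's inequality gives the tail bound, and a union bound
gives the upper bound on the maxima. For distinct pairs $jk$ and $lm$, the
summands have covariance $\Gamma_{jl}\Gamma_{km}+\Gamma_{jm}\Gamma_{kl}=o(1)$. The
lower bound follows from (F4) and Slepian's comparison with equicorrelated normal
variables of correlation $o(1)$.
\end{proof}

\begin{lemma}\label{lem:pilot}
Assume C1, C2, $w_0>0$ and $\gamma>\gamma^*$. Let $I+B$ be one of the pilots used
in \eqref{eq:exactrule}, and let $D=A-B$. Then $B$ and $D$ satisfy the hypotheses
of Lemma \ref{lem:cavity}, and $\|D\|=o_p(1)$.
\end{lemma}

\begin{proof}
In this proof, $n$ and $S$ refer to the $n'$ observations used by the pilot. By
the choice of $K$, we have $w_0/\sqrt d\ge z_0\sqrt{\log p/n}$ for large $p$. Let
$X$ be the $p\times n$ data matrix, with rows $X_l$. Let $\cF_k$ be generated by
the rows $X_l$, $l\ne k$, and the entries of $A$ outside row and column $k$. The
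measurability hypothesis is then clear.

\emph{Step 1: conditioning.} Write $a=Ae_k$ and $N=\{l:a_l\ne0\}$. A subscript
$-k$ denotes deletion of variable $k$. Let $Y=\Theta_{-k}^{-1}X_{-k}$. The law of
$X_{-k}$ involves $a$ only through the exceptional event $\|A\|>1-c_0$. After
changing the model on an event whose complement holds w.o.p., we may thus assume
that $a$ is independent of $\cF_k$ and that
\[
X_k=\sum_{m\ne k}a_mY_m+\varsigma\zeta .
\]
Here $\zeta\sim N(0,I_n)$ is independent of $(a,\cF_k)$, and $\varsigma\in[0,1]$
is a function of $A$. By Lemma \ref{lem:rmt}, there is a nonrandom $o(1)$ term for
which the event $\mathcal G=\{\varsigma^2\le g_0^{-1}+o(1)\}$ holds w.o.p., since
$\varsigma^2=1/(\Omega_0)_{kk}$.

We work on the following $\cF_k$-measurable event, which also holds w.o.p.
\begin{itemize}
\item[(a)] Any set of at most $2d$ rows of $X_{-k}$, or of $Y$, forms a matrix of
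norm at most $C\sqrt n$.
\item[(b)] $\|Y\|^2\le\{g_0+o(1)\}p$.
\item[(c)] $\|X_{-k}Y^\top/n-I\|_{\max}\le n^{-1/2}\log p$ and
$\|S_{-k}-I\|_{\max}=o(1)$.
\end{itemize}
Property (a) follows from (F5) and a union bound, since $d\log p=O(n)$. It holds
for $X$ as well. Property (b) follows from (F5), because $n=o(p)$ and
$\tr\,\Theta_{-k}^{-1}=\tr\,\Omega_0+O(1)$. Property (c) follows from Bernstein's
inequality.

\emph{Step 2: selection errors.} Define
\[
\cR=\{l\notin N\cup\{k\}:|S_{kl}|>\tau_1\}\cup\{l\in N:|S_{kl}|<\tau_2\}.
\]
Fix a set $J$ of bounded size with $k\notin J$, and a vector $\lambda$ supported on
$J$ with entries $O(\sqrt{n\log p})$. Put $x=\sum_l\lambda_lX_l$ and
$\beta_m=\langle x,Y_m\rangle/n-\lambda_m$. Then
\[
\sum_l\lambda_l(S_{kl}-a_l)=\sum_m\beta_ma_m+\varsigma\langle x,\zeta\rangle/n .
\]
By (c), $\beta_m/\sqrt d=o(1)$ uniformly and
$\|x\|^2=\{1+o(1)\}n\|\lambda\|^2$. The terms with $m\in J$ are therefore $o(1)$.
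For $m\notin J$,
\[
\E(e^{\beta_ma_m}\mid\cF_k)\le\exp[\{1+o(1)\}\sigma^2\beta_m^2/(2p)],
\]
and (b) gives $\sum_{m\notin J}\beta_m^2\le\{g_0+o(1)\}p\|\lambda\|^2/n$. We
integrate over $\zeta$ first and then over $a$. Since
$\sigma^2g_0+g_0^{-1}=1$, this yields
\[
\E\Big[\one_{\mathcal G}\exp\Big\{\sum_l\lambda_l(S_{kl}-a_l)\Big\}
\,\Big|\,\cF_k,(a_l)_{l\in J}\Big]
\le\exp\Big\{\frac{\|\lambda\|^2}{2n}+o(\log p)\Big\}.
\]

If $l\in\cR$, then $|S_{kl}-a_l|\sqrt{n/\log p}$ is at least $\kappa_1$ when
$l\notin N$, and at least $z_0-\kappa_2$ when $l\in N$. Apply Chernoff's bound,
and sum over the signs of these deviations and the possible sets $J\cap N$. By
\eqref{eq:kappa},
\[
\Pr(\mathcal G,\ J\subseteq\cR\mid\cF_k)
\le p^{o(1)}\big\{p^{-\kappa_1^2/2}+p^{\alpha-1-(z_0-\kappa_2)^2/2}\big\}^{|J|}
\le q^{|J|},
\]
where $q=p^{-c}\min(p^{-1/2},d/p)$. Expanding the $h$th power and grouping equal
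indices gives, for each fixed $h$ and each $\cF_k$-measurable $u$,
\[
\E\Big\{\one_{\mathcal G}\Big(\sum_{l\in\cR}|u_l|\Big)^h\,\Big|\,\cF_k\Big\}
\le C_h(\|u\|_\infty+q\|u\|_1)^h .
\]
By Markov's inequality,
\begin{equation}\label{eq:err}
\sum_{l\in\cR}|u_l|\prec\|u\|_\infty+q\|u\|_1 .
\end{equation}
Taking all $u_l=1$ shows that $|N\cup\cR|\le2d$ w.o.p.

\emph{Step 3: the bound \eqref{eq:lin}.} Let $\|u\|\le1$. The difference
$B_{kl}-S_{kl}\one\{l\in N\}$ vanishes outside $\cR$, and is at most
$|S_{kl}|\prec d^{-1/2}$ in absolute value. By \eqref{eq:err} and
$\|u\|_1\le\sqrt p$, its contribution to $u^\top Be_k$ satisfies \eqref{eq:lin}.

For the remaining part, put $x=\sum_{l\in N}u_lX_l$. Then
\[
\sum_{l\in N}u_lS_{kl}=\sum_{m\in N}a_m\langle x,Y_m\rangle/n
+\varsigma\langle x,\zeta\rangle/n .
\]
By (a), $\|x\|^2\le Cn\|u_N\|^2$ and
$\sum_{m\in N}\langle x,Y_m\rangle^2\le Cn^2\|u_N\|^2$. Hoeffding's inequality for
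the signs of $a$, together with the normal tail of $\langle x,\zeta\rangle$,
bounds the display by $O_\prec(d^{-1/2}\|u_N\|)$. Bernstein's inequality gives
$\|u_N\|^2\prec\|u\|_\infty^2+d/p$. This proves \eqref{eq:lin} for $B$. It holds
for $A$ as in Lemma \ref{lem:rmt}, and hence for $D$.

\emph{Step 4: the norm of $D$.} Condition on $A$ and apply (F3) to $X\mapsto B$.
Let $\Phi_{jl}=\varphi'(S_{jl})$ for $j\ne l$ and $\Phi_{jj}=0$. Then
\[
\E\|B-\E(B\mid A)\|\le\pi\,\E\|\Phi\circ(X'X^\top)\|/n .
\]
By Jensen's inequality, enlarging the covariance of a centered Gaussian vector
cannot decrease its expected norm. Since $\Theta\preceq2I$, we may replace $X'$ by
$\sqrt2$ times a standard Gaussian matrix. Given $X$, the rows of
$\Phi\circ(X'X^\top)/n$ are then independent and Gaussian.

By Step 2, each row of the symmetric matrix $\Phi$ has at most $2d$ nonzero
entries w.o.p. By (a), each Gaussian row then has covariance at most $(C/n)I$ on
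its support. Enlarging the covariance again and applying (F2) gives the bound
$C\sqrt{d/n}=o(1)$. The exceptional events contribute $o(1)$ by the
Cauchy--Schwarz inequality.

It remains to bound $\E(B\mid A)-A$. The law of $S_{jl}$ depends only on
$\theta_{jl}$. So when $\Theta=I+A$, this matrix is obtained by applying one odd
function to the entries of $A$. The function vanishes at $0$. At the other
possible values of $A_{jl}$ it is at most
$\tau_2\Pr(|S_{jl}|<\tau_2\mid A)=o(d^{-1/2})$ in absolute value. Applying (F2)
conditionally on $\cE$ gives $\|\E(B\mid A)-A\|=o_p(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:alg}]
We first analyze one step. Suppose that $n_F/(dL)\to\gamma_F$, and that the pilots
have spectrum in $[c_0,2]$ and satisfy $\|\tilde\Theta_i-\Theta_s\|_F^2=o_p(p)$.
We claim that the output of the step satisfies the two conclusions of the theorem
with $t=g_s^{-1}\sqrt{2(1+\eps)/\gamma_F}$.

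By Lemma \ref{lem:rmt}, $\tilde g_i\to g_s$ in probability, so the threshold is
$\{t+o_p(1)\}/\sqrt d$. Put $Q=\Omega_s/g_s$, $W_i=S_i-\Theta$ and
$D=\Theta-\Theta_s$. Then $\|Q_i-Q\|_F^2=o_p(p)$. Write
\begin{equation}\label{eq:dec}
T-\Theta=Z+Z'+V,
\end{equation}
where $Z$, $Z'$ and $V$ are the averages over $i\in F$ of
\[
QW_iQ,\qquad Q_iW_iQ_i-QW_iQ,\qquad
Q_i(\Theta-\tilde\Theta_i)Q_i-(\Theta-\tilde\Theta_i).
\]
We bound the three terms in turn.

All factors in $V$ have bounded operator norm. Hence $V=QDQ-D+V'$ with
$\|V'\|_F^2=o_p(p)$. By Lemma \ref{lem:rmt}, the off-diagonal entries of $QDQ-D$
are $o(d^{-1/2})$.

Let $\rho_j=\max_i\|(Q_i-Q)e_j\|$. Given $A$, the matrices $W_i$ and $Q_i$ are
independent. Apply Bernstein's inequality to each fold separately. With
probability tending to one,
\begin{equation}\label{eq:Zprime}
|Z'_{jk}|\le C(\rho_j+\rho_k)d^{-1/2}\quad\text{for all }j,k .
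\end{equation}
The $\rho_j$ are bounded and $\sum_j\rho_j^2=o_p(p)$. Choose $\eta_p\to0$ so
slowly that only $o_p(p)$ variables have $\rho_j>\eta_p$, and only $o_p(pd)$ pairs
have $|V'_{jk}|>\eta_p/\sqrt d$. Call these variables and pairs exceptional.

Given $A$, the matrix $Z$ is the centered sample covariance of the vectors
$QX^{(i)}$. By Lemma \ref{lem:rmt}, we may apply Lemma \ref{lem:max} with
$b=1/g_s$. For a sufficiently small fixed $\eta>0$, this gives
$\Pr\{|Z_{jk}|>(t-\eta)/\sqrt d\}=o(d/p)$. Moreover,
\[
\max_{j\ne k}|Z_{jk}|=O_p(d^{-1/2}),\qquad
\sum_{jk\in\cE}Z_{jk}^2=O_p(pd/n)=o_p(p).
\]

We now count errors. A false candidate must be an exceptional pair, or contain an
exceptional variable, or have $|Z_{jk}|>(t-\eta)/\sqrt d$. The degree cap allows
only $o_p(pd)$ selected pairs to contain an exceptional variable. So there are
$o_p(pd)$ false selections. By the bounds above, the sum of $T_{jk}^2$ over them
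is $o_p(p)$.

A variable that reaches the cap belongs to at least $d/2$ false selections. There
are thus $o_p(p)$ such variables, and the cap removes $o_p(pd)$ true edges. The
bounds above also give $\sum_{jk\in\cE}(T_{jk}-\theta_{jk})^2=o_p(p)$. Since $|w|$
has no atom at $t$, the selected set differs from $\cE_t$ in $o_p(pd)$ pairs. The
matrix before clipping is therefore within $o_p(\sqrt p)$ of $\Theta_t$ in
Frobenius norm. Clipping is the Frobenius projection onto a convex set that
contains $\Theta_t$ w.o.p., so it preserves this bound. The claim follows.

By induction, level $h$ of the recursion has cutoff $s_h$, where $s_0=\infty$ and
\[
s_h=\frac1{g_{s_{h-1}}}\sqrt{\frac{2(1+\eps)K}{\gamma(K-r+h)}} .
\]
The map $s\mapsto\sqrt{2/\gamma}/g_s$ is continuous, nondecreasing and bounded away
from zero. Its iterates from $\infty$ decrease to its unique fixed point
$t(\gamma)$. Choose $r$ large, and then $K$ large and $\eps$ small, so that
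$|s_r-t(\gamma)|<\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:limit}]
Let $\bar\Theta_n$ be the posterior mean based on $n$ observations, and let
$\Delta_n=\E\,\cD(\Theta,\bar\Theta_n)$. The formula for $\cD$ shows that every
positive definite estimator satisfies
\begin{equation}\label{eq:pyth}
\E\,\cD(\Theta,\check\Theta)=\Delta_n+\E\,\cD(\bar\Theta_n,\check\Theta).
\end{equation}
Thus $\Delta_n$ is a Bayes risk. It is nonincreasing in $n$ and is $O(p)$. Put
\[
U_p(\gamma)=2\Delta_{\lfloor\gamma dL\rfloor}/p,\qquad
U(\gamma)=f(\sigma^2)-f\{v(t(\gamma))\}.
\]
We first show that $U_p\to U$, by comparing the areas under these two curves.

\emph{Upper bound.} On matrices with spectrum in $[c_0,2]$, the function
$\cD(\Theta,\cdot)$ is $O(p)$ and is $C\sqrt p$-Lipschitz in Frobenius norm.
Theorem \ref{thm:alg} and Lemma \ref{lem:rmt}(iii) therefore give
\begin{equation}\label{eq:algrisk}
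2\,\E\,\cD(\Theta,\hat\Theta)/p\to f(\sigma^2)-f(v(t)).
\end{equation}
Letting $t\to t(\gamma)$ shows that $\limsup U_p(\gamma)\le U(\gamma)$ for every
$\gamma>0$.

\emph{The area under $U$.} Put $\chi=w^2g_{|w|}^2/2$. By C3, the conditions
$|w|\le t(\gamma)$ and $\gamma\chi\le1$ are equivalent. The function $v$ is
continuous and monotone, so the chain rule and \eqref{eq:fprime} give
\[
U(\gamma)=-\int_0^{t(\gamma)}f'(v(s))\,dv(s)=\E\,\chi\one\{\gamma\chi\le1\}.
\]
Since $\chi>0$ almost surely, it follows that
\begin{equation}\label{eq:area}
\int_0^\gamma U=\E\min(1,\gamma\chi),\qquad\int_0^\infty U=1 .
\end{equation}

\emph{The area under $U_p$.} The increment $\mathcal I_{n+1}-\mathcal I_n$ is the
expected divergence of $N(0,\Theta)$ from the posterior predictive law. That law
minimizes this expectation over all data-dependent laws. Hence
\begin{equation}\label{eq:incr}
\mathcal I_{n+1}-\mathcal I_n\le\Delta_n .
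\end{equation}
Now let $n=\lfloor\gamma_1dL\rfloor$ and
$\hat\xi_{jk}=\one\{|S_{jk}|>2\sqrt{L/n}\}$. By Lemma \ref{lem:max},
$q=\Pr(\hat\xi_{jk}=1)=O(d/p)$. Since $S_{jk}-\theta_{jk}=o_p(d^{-1/2})$, we also
have $s=\Pr(\hat\xi_{jk}=1\mid\xi_{jk}=1)\to m(2/\sqrt{\gamma_1})$.

The $\xi_{jk}$ are independent, so $\mathcal I_n$ is at least the sum of the mutual
informations between $\xi_{jk}$ and $\hat\xi_{jk}$. Each of these is at least
$d/p$ times the divergence of Bernoulli$(s)$ from Bernoulli$(q)$, and so at least
$(d/p)\{s\log(1/q)-\log2\}$. Together with \eqref{eq:incr}, this gives
\begin{equation}\label{eq:fano}
\int_0^{\gamma_1}U_p\ \ge\ \frac{\mathcal I_{\lfloor\gamma_1dL\rfloor}}{pdL/2}
\ \ge\ m(2/\sqrt{\gamma_1})-o(1).
\end{equation}

The functions $U_p$ are monotone and uniformly bounded. By Helly's theorem, every
subsequence has a further subsequence with a pointwise limit $U_*$. We have
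$U_*\le U$. Letting $\gamma_1\to\infty$ in \eqref{eq:fano} gives
$\int_0^\infty U_*\ge1=\int_0^\infty U$. So $U_*=U$ almost everywhere. Since $U_*$
is monotone and $U$ is continuous, equality holds on all of $(0,\infty)$. Hence
$2\Delta_n/p\to U(\gamma)$ whenever $n/(dL)\to\gamma$.

\emph{Part (i).} On matrices with spectrum in $[c_0,2]$, the divergence $\cD$ is at
least $c$ times the squared Frobenius distance. By \eqref{eq:pyth} and
\eqref{eq:algrisk},
\[
\limsup p^{-1}\E\|\bar\Theta_n-\hat\Theta\|_F^2
\le C\,|f\{v(t(\gamma))\}-f(v(t))| .
\]
Theorem \ref{thm:alg} and uniform integrability give
$\E\|\hat\Theta-\Theta_t\|_F^2=o(p)$. Letting $t\to t(\gamma)$ proves the first
assertion. The second follows because the posterior mean minimizes the Frobenius
risk and $p^{-1}\E\|\Theta-\Theta_t\|_F^2\to\sigma^2-v(t)$.

\emph{Part (ii).} Take $\gamma'>\gamma$ and $t'=t(\gamma')$. Enlarge the sample to
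size $n_1=\lfloor\gamma'dL\rfloor$. Let $B$ be the sample covariance of the
additional observations, with all entries outside $\hat\cE$ set to zero. Then
\[
\E\|B\|_F^2\le\E\|A\|_F^2+C\,\E|\hat\cE|/(n_1-n)=O(p).
\]
Since $B$ is a function of the enlarged sample,
$\E\,\tr\{B(\Theta-\bar\Theta_{n_1})\}=0$. Part (i) and the Cauchy--Schwarz
inequality give $\E\,\tr\{B(\Theta-\Theta_{t'})\}=o(p)$. Averaging over the
additional observations, we obtain
\[
\E\sum_{jk\in\hat\cE\setminus\cE_{t'}}A_{jk}^2=o(p).
\]
For every $\eta>0$, the expected number of selected pairs in
$\cE_\eta\setminus\cE_{t'}$ is therefore $o(pd)$. Thus
$\limsup\E\,\mathrm{SN}\le m(t')+1-m(\eta)$. Let $\eta\to0$ and
$\gamma'\to\gamma$.

Now let $\hat\cE$ be pairwise, and let $q_{jk}$ be its probability of selecting
$jk$ when $\theta_{jk}=0$. The average of the $q_{jk}$ is $O(d/p)$. Suppose that
$|\theta_{jk}|\le(1-\eta)\sqrt{2/(\gamma d)}$. The bivariate log-likelihood ratio
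against $\theta_{jk}=0$ then has mean at most $\{(1-\eta)^2+o(1)\}L$ and variance
$O(L)$. It is below $(1-\eta)L$ with probability tending to one. By a change of
measure, $jk$ is selected with probability at most $o(1)+q_{jk}(p/d)^{1-\eta}$.
The average of this bound over pairs tends to zero. Letting $\eta\to0$ proves the
second assertion.

\emph{Part (iii).} By \eqref{eq:incr}, the upper limit of $2\mathcal I_n/(pdL)$ is
at most $\int_0^\gamma U$. By \eqref{eq:incr} and \eqref{eq:fano}, the lower limit
is at least $m(2/\sqrt{\gamma_1})-\int_\gamma^{\gamma_1}U$ for every
$\gamma_1>\gamma$. Let $\gamma_1\to\infty$ and use \eqref{eq:area}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:exact}]
Write $\ell=\sqrt{\log p/n}$ and $\Omega=\Omega_0$. There are $p^{1+\alpha+o(1)}$
edges and $p^{2+o(1)}$ non-edges w.o.p. Also,
\begin{equation}\label{eq:snr}
\frac{g_0w_0}{\ell\sqrt d}\to(2+\sqrt{2+2\alpha})\sqrt{\gamma/\gamma^*}.
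\end{equation}

\emph{Part (i).} Use the decomposition \eqref{eq:dec} with $s=0$. By Lemma
\ref{lem:pilot}, $\|\tilde\Theta_i-\Theta\|=o_p(1)$. Hence $\tilde g_i\to g_0$ and
$\max_j\rho_j\to0$ in probability. Then \eqref{eq:Zprime} gives
$\|Z'\|_{\max}=o_p(\ell)$.

To bound $V$, apply Lemma \ref{lem:cavity} to each pilot. Since $\|D\|=o_p(1)$, we
have $\Gamma_{jj}=g_0+o_p(1)$ and $M_{jj}=o_p(1)$ uniformly in $j$. By Lemma
\ref{lem:max}, $\|B\|_{\max}+\|D\|_{\max}=O_p(\ell)$. It follows that
$\max_{j\ne k}|V_{jk}|=o_p(\ell)$.

Applying Lemma \ref{lem:max} to $Z$, conditionally on $A$, now yields
\[
\max_{jk\notin\cE}|T_{jk}|\le\{2+o_p(1)\}\frac{\ell}{g_0},\qquad
\min_{jk\in\cE}|T_{jk}|\ge\frac{w_0}{\sqrt d}
-\{\sqrt{2+2\alpha}+o_p(1)\}\frac{\ell}{g_0}.
\]
By \eqref{eq:snr}, the threshold in \eqref{eq:exactrule} separates these two
quantities when $\eps$ is small.

\emph{Part (ii).} Let $R=\Omega(S-\Theta)\Omega$ and fix a small $\eta>0$. There
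are $p^{1+\alpha+o(1)}$ edges with $w_{jk}\in[w_0,w_0+\eta]$. By Lemma
\ref{lem:max} with $b=g_0$, one such edge $e$ and one non-edge $e'$ satisfy
\[
R_{e'}-R_e=\{2+\sqrt{2+2\alpha}+o_p(1)\}\,g_0\ell .
\]
Let $A^{ee'}$ be $A$ with its entries at $e$ and $e'$ exchanged. Put $\theta=A_e$
and $H=A^{ee'}-A$. Since $\|H\|=o(1)$, the covariance matrix associated with
$A^{ee'}$ is $\Theta+H$ w.o.p. Writing $\pi_A$ for the density of the data given
$A$, we have
\[
\log\frac{\pi_{A^{ee'}}}{\pi_A}
=\frac n2\Big[\tr(HR)+\tfrac12\tr\{(\Omega H)^2\}
-\tr\{H(\Theta+H)^{-1}H(\Omega+R)\}+O(\theta^3)\Big].
\]
The matrix $H$ has four nonzero entries. Each of $\Omega$, $(\Theta+H)^{-1}$ and
$\Omega+R$ equals $g_0I+o_p(1)$ in $\|\cdot\|_{\max}$. So the right side is
\[
n\theta(R_{e'}-R_e)-\{1+o_p(1)\}\,n\theta^2g_0^2 .
\]
If $\gamma<\gamma^*$ and $\eta$ is small, \eqref{eq:snr} shows that this exceeds
$c\log p$ with probability tending to one.

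Let $\mathcal H$ be the event that some exchange of an edge and a non-edge
multiplies the likelihood by at least $p^c$. We have shown that
$\Pr(\mathcal H)\to1$. Each exchange preserves the law of $A$. A change of
variables therefore gives, for any selector,
\[
\Pr(\hat\cE=\cE,\ \mathcal H)\le p^{-c}\sum_{e\ne e'}
\Pr\big(\hat\cE\setminus\cE=\{e\},\ \cE\setminus\hat\cE=\{e'\}\big)\le p^{-c},
\]
because the events in the sum are disjoint. Thus $\Pr(\hat\cE=\cE)\to0$.

\emph{Part (iii).} Apply Lemma \ref{lem:max} to $S-\Theta$ with $b=1$. The largest
$|S_{jk}|$ over non-edges is $\{2+o_p(1)\}\ell$. The smallest over edges is at
least $w_0/\sqrt d-\{\sqrt{2+2\alpha}+o_p(1)\}\ell$. By \eqref{eq:snr}, the choice
$\psi=(2+\eps)\sqrt{\log p}$ with small $\eps$ succeeds when
$\gamma>g_0^2\gamma^*$.

Conversely, some edge $e$ with weight in $[w_0,w_0+\eta]$ has
$S_e=A_e-\{\sqrt{2+2\alpha}+o_p(1)\}\ell$. Suppose that $\gamma<g_0^2\gamma^*$ and
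that $\eta$ is small. Then \eqref{eq:snr} and $\alpha<1$ give $|S_e|\le(2-c)\ell$
with probability tending to one. This edge has a smaller standardized statistic
than some non-edge, so no value of $\psi$ recovers $\cE$.
\end{proof}

\end{document}
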